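Claude

*Autonomous unpublished manuscript*

Article

# Existence of Generalized Augmented Lagrange Multipliers from First-Order Conditions under Constant Rank and Hölder Growth

**Abstract:** Wang, Zhou and Tang obtained generalized augmented Lagrange multipliers from local saddle points at all optimal solutions, a lower bound on the Lagrangian, and a boundedness assumption. We replace the local saddle points by a first-order condition. Consider a $C^{1,1}$ problem over a polyhedron that satisfies the boundedness assumption, the constant rank constraint qualification, and a growth condition of order $\kappa\ge2$. Take the augmenting function $\|u\|^{\kappa/(\kappa-1)}$. We show that a Lipschitz function that is subadditive or positively homogeneous defines a generalized augmented Lagrange multiplier if and only if the augmented Lagrangian is bounded below and the directional derivative of the function at the origin is majorized by the support function of the KKT multiplier set at every solution. Solutions need not be isolated, multipliers need not be unique, and the exponent is optimal. For cubic objectives with affine constraints, the equivalence holds with exponent $3/2$ in every dimension, without any boundedness, growth or qualification assumption. This fails in degree four.

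**Keywords:** generalized augmented Lagrange multipliers; localization principle; constant rank; growth condition; cubic programming

**MSC:** 90C26; 90C31; 90C46

## 1. Introduction

We consider the nonlinear program

$$(P)\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,$$

where $\Omega\subset\mathbb R^n$ is closed and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^l$ are continuous. For $u=(y,z)\in\mathbb R^{m+l}$, the perturbed problem $(P_u)$ is to minimize $f$ over

$$S(u):=\{x\in\Omega\mid g(x)+y\le0,\ h(x)+z=0\}.$$

Its optimal value is $v(u)$. We assume that $v(0)$ is finite and write $X^*$ for the solution set of $(P)$.

Without convexity, $v$ may have no linear support at the origin. Augmented Lagrangian duality [1,2] therefore looks for a support of $v+r\sigma$, where $\sigma:\mathbb R^{m+l}\to\mathbb R_+$ is an augmenting function. Throughout, $\sigma$ has a *valley at zero*: it is continuous at $0$, $\sigma(0)=0$, and $\inf_{\|u\|\ge\eta}\sigma(u)>0$ for each $\eta>0$. Linear supports correspond to augmented Lagrange multipliers, whose existence is studied in [1,3–6]. Nonlinear supports were admitted by Wang, Zhou and Tang [7].

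**Definition 1.** Let $\phi:\mathbb R^{m+l}\times\mathbb R^{m+l}\to\mathbb R$ be continuous with $\phi(\cdot,0)=0$. We call $\nu^*=(\lambda^*,\mu^*)$ a *generalized augmented Lagrange multiplier* of $(P)$ if, for some $r\ge0$,

$$v(u)+r\sigma(u)\ge v(0)+\phi(\nu^*,u),\qquad\forall u\in\mathbb R^{m+l}.\tag{1}$$

In [7], $\phi$ has the form $\phi_1(\lambda,y)+\phi_2(\mu,z)$ and is subadditive in $u$; we require neither property. The main result there [7, Theorems 5 and 6] yields (1) under three hypotheses: the Lagrangian has a lower bound, $(x^*,\nu^*)$ is a local saddle point for every $x^*\in X^*$, and for some $\varepsilon>0$ the set

$$\{x\in\Omega\mid \operatorname{dist}((g(x),h(x)),\mathbb R^m_-\times\{0\})\le\varepsilon,\ f(x)\le v(0)+\varepsilon\}\ \text{ is bounded.}\tag{2}$$

For linear supports, such results are instances of Dolgopolik's localization principle [6,8], which was extended to well-posed problems in infinite dimensions in [9]. For exact penalties on unbounded sets, Jiao, Pham and Tuyen [10] use a regularity condition at infinity instead of boundedness.

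The localization principle leaves the local saddle point property to be verified. This is usually done through second-order sufficient conditions, which force the solutions to be isolated and the growth to be quadratic. Moreover, for the usual smooth augmented Lagrangians no multiplier exists when two solutions have disjoint sets of KKT multipliers [11].

Our aim is to decide (1) from first-order information at the solutions. Fix $\nu^*$ and put

$$p(u):=\phi(\nu^*,u),\qquad \bar p(u):=\limsup_{t\downarrow0}\frac{p(tu)}t .$$

Let $\Lambda(x)$ be the set of KKT multipliers at $x$. The relevant condition is

$$\bar p(u)\le\sup_{\nu\in\Lambda(x)}\langle\nu,u\rangle,\qquad\forall u\in\mathbb R^{m+l},\ \forall x\in X^*.\tag{3}$$

The main result, Theorem 3, shows that (1) is equivalent to (3) together with a lower bound on the augmented Lagrangian. It assumes a weak form of (2), a polyhedral $\Omega$, $C^{1,1}$ data, constant rank, growth of order $\kappa$, an augmenting function such as $\|u\|^{\kappa/(\kappa-1)}$, and mild regularity of $p$. It covers degenerate and nonisolated solutions and, through concave supports, solutions with no common multiplier. Unlike the second-order approach it needs a constraint qualification, so the two are complementary.

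For a cubic objective with affine constraints on a polyhedron, Theorems 2 and 4 remove the boundedness, rank and growth assumptions, and the exponent $3/2$ works in every dimension. Proposition 1 and Examples 1–4 show in what sense these results are sharp.

Several ideas come from earlier work. Janin [12] introduced the constant rank condition and used it to express directional derivatives of $v$ through the right-hand side of (3). Lemma 4 is a uniform, quantitative lower estimate of that kind. Balancing a growth condition against a perturbation is a standard device [13, Section 4.4]. Lemma 3 is a uniform version of the cubic Frank–Wolfe theorem [14,15] and uses the familiar technique of moving back along a recession direction. The quadratic case of Lemma 5 is known [16].

Section 2 collects the assumptions and basic tools. Section 3 treats duality and localization. Section 4 contains the existence theorems and the examples.

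## 2. Preliminaries

For $x\in\Omega$, the generalized augmented Lagrangian and its dual function are

$$L(x,\nu,r):=\inf_{u:\,x\in S(u)}\{f(x)-\phi(\nu,u)+r\sigma(u)\},\qquad \theta(\nu,r):=\inf_{x\in\Omega}L(x,\nu,r).$$

Both are nondecreasing in $r$. Interchanging the infima gives

$$\theta(\nu^*,r)=\inf_u\{v(u)-p(u)+r\sigma(u)\}\le v(0).\tag{4}$$

Thus (1) means that $\theta(\nu^*,r)=v(0)$, that is, the duality gap is zero and $(\nu^*,r)$ solves the dual problem.

**Definition 2.** We say that $L$ is *bounded below* if $\theta(\nu^*,r)>-\infty$ for some $r\ge0$. It is *locally exact* at $x^*\in X^*$ if, for some $r\ge0$, $L(x,\nu^*,r)\ge v(0)$ for all $x\in\Omega$ near $x^*$.

Suppose that $\phi(0,\cdot)=0$, as in the examples of [7] and as used implicitly in Equation (20) of that paper. Then $\max_\nu L(x^*,\nu,r)=f(x^*)$, so local exactness says precisely that $(x^*,\nu^*)$ is a local saddle point.

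We weaken (2) to a restricted inf-compactness condition (cf. [17, Section 6.5]):

- **(B)** There are $\varepsilon>0$ and a bounded set that contains an optimal solution of $(P_u)$ whenever $\|u\|<\varepsilon$ and $v(u)<v(0)+\varepsilon$.

Condition (2) implies (B), since for such $u$ any minimizing sequence of $(P_u)$ eventually lies in the compact set in (2).

When $\Omega$ is a convex polyhedron, let $c=(c_i)$ list the affine functions defining $\Omega$, followed by $g$, $h$ and $-h$. Then

$$S(u)=\{x\mid c(x)\le b(u)\},\qquad b(u):=(0,-y,-z,z).$$

Put $G:=(g,h)$, $I(x):=\{i\mid c_i(x)=0\}$ and

$$S_I(u):=\{x\in S(u)\mid c_i(x)=b_i(u),\ i\in I\}.$$

The *constant rank constraint qualification* (CRCQ) holds at a feasible point $x_0$ if, for every $I\subset I(x_0)$, the rank of $\{\nabla c_i(x)\}_{i\in I}$ is constant near $x_0$. It holds for affine constraints and under the linear independence qualification. At a local minimizer where CRCQ holds, KKT multipliers exist [12].

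For a real number $\kappa\ge2$, we use the following assumptions.

- **(H1)** $\Omega$ is a convex polyhedron, $f,g,h$ have locally Lipschitz derivatives, and CRCQ holds at each point of $X^*$.
- **(H2)** For each $x_0\in X^*$ there is $\tau>0$ such that $f(x)-v(0)\ge\tau\operatorname{dist}(x,X^*)^\kappa$ for all feasible $x$ near $x_0$.
- **(H3)** $\liminf_{u\to0}\sigma(u)/\|u\|^{\kappa/(\kappa-1)}>0$ and $\sigma(u)=o(\|u\|)$ as $u\to0$.
- **(H4)** $p\le\bar p+C\sigma$ near $0$ for some $C\ge0$. In addition, either $p$ is Lipschitz near $0$ or $g,h$ are affine.

The inequality in (H4) holds if $p$ is positively homogeneous. It also holds if $p$ is subadditive, since then $p(u)\le jp(u/j)$ for every integer $j\ge1$. If $p$ is Lipschitz near $0$, then $\bar p$ is globally Lipschitz.

Under (H1), for $x\in X^*$ the KKT multiplier set

$$\Lambda(x):=\{\nu=(\lambda,\mu)\mid\lambda\ge0,\ \langle\lambda,g(x)\rangle=0,\ 0\in\nabla f(x)+\nabla G(x)^T\nu+N_\Omega(x)\}$$

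is a nonempty polyhedron. Define the linearized feasible set

$$D(x,u):=\{d\mid\langle\nabla c_i(x),d\rangle\le b_i(u),\ i\in I(x)\}.$$

Linear programming duality gives, with $\inf\emptyset=+\infty$,

$$\inf_{d\in D(x,u)}\langle\nabla f(x),d\rangle=\sup_{\nu\in\Lambda(x)}\langle\nu,u\rangle.\tag{5}$$

Below, $C$ denotes positive constants that may change from line to line, and $\mathbb B(x,\rho)$ is a closed ball. Estimates like the following go back to [12]. We prove the form that we need.

**Lemma 1.** *Let (H1) hold and $x_0\in X^*$. There are $\rho,C>0$ such that the following statements hold for $\|u\|\le\rho$, $I\subset I(x_0)$ and $x\in\mathbb B(x_0,\rho)$.*

*(i) If $x$ minimizes a $C^1$ function $q$ on $S_I(u)$, then $\nabla q(x)+\sum_i w_i\nabla c_i(x)=0$ for some $w$ with $\|w\|\le C\|\nabla q(x)\|$. Here $w_i\ge0$ for $i\notin I$, and $w_i=0$ if $c_i(x)<b_i(u)$.*

*(ii) If $S_I(u)$ meets $\mathbb B(x_0,\rho)$, then*

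$$\operatorname{dist}(x,S_I(u))\le C\Big(\sum_i[c_i(x)-b_i(u)]_++\sum_{i\in I}|c_i(x)-b_i(u)|\Big).$$

**Proof.** (i) For small $\rho$, the constraints of $S_I(u)$ active at $x$ have indices in $I(x_0)$ and satisfy CRCQ at $x$. Hence multipliers exist. By Carathéodory's theorem, we may keep their signs and assume that the gradients with $w_i\neq0$ are linearly independent at $x$. By constant rank they are independent at $x_0$, and therefore uniformly independent near $x_0$. There are finitely many index sets, so the bound on $w$ follows.

(ii) Reduce $\rho$ so that (i) holds on $\mathbb B(x_0,3\rho)$. Let $x^+$ be a point of $S_I(u)$ nearest to $x$, let $s:=\|x-x^+\|\le2\rho$, and let $R$ be the expression in parentheses. Applying (i) to $\frac12\|\cdot-x\|^2$ gives $x-x^+=\sum_i w_i\nabla c_i(x^+)$ with $\|w\|\le Cs$. Hence

$$s^2=\sum_iw_i\langle\nabla c_i(x^+),x-x^+\rangle\le\sum_iw_i\big(c_i(x)-b_i(u)\big)+C\|w\|s^2\le Cs(R+s^2).$$

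For small $\rho$ this yields $s\le2CR$. □

We also use Hoffman's bound [18]: the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining inequalities.

## 3. Duality and Localization for Generalized Augmented Lagrangian Functions

We first reduce the equality $\theta(\nu^*,r)=v(0)$ to a local question under (B). We then show that (B) need not be assumed for piecewise cubic problems.

**Lemma 2.** *Suppose that (B) holds, $L$ is bounded below, and $\nu^*$ is not a generalized augmented Lagrange multiplier. Then there are $r_k\to\infty$, $u_k\to0$, and optimal solutions $x_k$ of $(P_{u_k})$ converging to some $x_0\in X^*$, such that*

$$v(u_k)-p(u_k)+r_k\sigma(u_k)<v(0).\tag{6}$$

**Proof.** Let $\theta(\nu^*,r_0)>-\infty$ and $r_k\to\infty$. Since (1) fails, there are $u_k$ satisfying (6). By (4),

$$(r_k-r_0)\sigma(u_k)<v(0)-\theta(\nu^*,r_0),$$

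so $u_k\to0$ by the valley property. Also $v(u_k)<v(0)+p(u_k)$ and $p(u_k)\to0$. By (B), along a subsequence there are optimal solutions $x_k$ converging to some $x_0$. This point is feasible and $f(x_0)\le v(0)$, so $x_0\in X^*$. □

**Theorem 1.** *Under (B), $\nu^*$ is a generalized augmented Lagrange multiplier if and only if $L$ is bounded below and locally exact at every point of $X^*$.*

**Proof.** (Necessity). If (1) holds, then $L(\cdot,\nu^*,r)\ge\theta(\nu^*,r)=v(0)$.

(Sufficiency). Otherwise Lemma 2 gives $L(x_k,\nu^*,r_k)<v(0)$ with $x_k\to x_0\in X^*$ and $r_k\to\infty$. This contradicts local exactness at $x_0$. □

**Remark 1.** Theorem 1 is a routine extension of the localization principle of [6] to nonlinear supports. With the normalization $\phi(0,\cdot)=0$, it contains Theorems 5 and 6 of [7]. Their boundedness hypotheses imply (B), and their lower bound implies $\theta(\nu^*,0)>-\infty$ by subadditivity.

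**Lemma 3.** *Let $\Pi\subset\mathbb R^n\times\mathbb R^{m+l}$ be a nonempty polyhedron whose projection onto $\mathbb R^{m+l}$ is bounded. Let $q$ be a polynomial of degree at most three that is bounded below on $\Pi$. Then there is $R$ such that each $(x,u)\in\Pi$ admits $(x',u)\in\Pi$ with $\|x'\|\le R$ and $q(x',u)\le q(x,u)$.*

**Proof.** (a) Fix a recession direction $d$ of $\Pi$. We claim that, for some $M>0$,

$$\frac{\mathrm d}{\mathrm ds}q(w+sd)\ge0,\qquad\forall w\in\Pi,\ s\ge M(1+\|w\|).\tag{7}$$

Write

$$q(w+sd)=q(w)+s\alpha(w)+s^2\beta(w)+s^3\gamma,$$

where $\deg\alpha\le2$, $\beta$ is affine and $\gamma$ is constant. Since $q$ is bounded below, $\gamma\ge0$.

*Case 1.* $\gamma>0$. Then (7) follows from $|\alpha(w)|\le C(1+\|w\|)^2$ and $|\beta(w)|\le C(1+\|w\|)$.

*Case 2.* $\gamma=0$. Then $\beta\ge0$ on $\Pi$. Let $\beta_0:=\min_\Pi\beta$, and let $\Pi_0$ be the face on which this minimum is attained. We first show that

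$$\alpha(w)\ge-C\beta_0(1+\|w\|),\qquad\forall w\in\Pi_0.\tag{8}$$

If $\beta_0=0$, this follows because $q$ is bounded below. If $\beta_0>0$, minimization over $s\ge0$ gives

$$[-\alpha(w)]_+^2\le4\beta_0\big(q(w)-\inf\nolimits_\Pi q\big)\le C(1+\|w\|)^3,\qquad\forall w\in\Pi_0.$$

Hence the quadratic part of $\alpha$ is nonnegative on the recession cone of $\Pi_0$. The set $\Pi_0$ is the sum of a polytope and this cone. Expanding $\alpha$ at the polytope component of $w$ gives (8).

For arbitrary $w\in\Pi$, Hoffman's bound provides $w_0\in\Pi_0$ with

$$\|w-w_0\|\le C(\beta(w)-\beta_0)\le C(1+\|w\|).$$

By (8),

$$\alpha(w)\ge\alpha(w_0)-C(1+\|w\|)(\beta(w)-\beta_0)\ge-C(1+\|w\|)\beta(w).$$

The derivative in (7) equals $\alpha(w)+2s\beta(w)$, so the claim follows.

(b) For each $(x,u)\in\Pi$, choose a point of least norm in the closed set

$$\{(x',u)\in\Pi\mid q(x',u)\le q(x,u)\}.$$

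Suppose that a sequence $w_k$ of such points has $t_k:=\|w_k\|\to\infty$. We may assume that $w_k/t_k\to d$. Then $d$ is a unit recession direction of $\Pi$ whose $u$-component is zero.

Take $M$ from (7), and put $\eta:=1/(M+2)$ and $w_k^-:=w_k-(1-\eta)t_kd$. Then $w_k^-/t_k\to\eta d$. Consider a defining inequality $\langle a,w\rangle\le a_0$ of $\Pi$. If $\langle a,d\rangle=0$, it holds at $w_k^-$. If $\langle a,d\rangle<0$, then $\langle a,w_k^-\rangle\to-\infty$. Thus, for large $k$,

$$w_k^-\in\Pi\qquad\text{and}\qquad(1-\eta)t_k>M(1+\|w_k^-\|).$$

By (7), for small $s>0$ we have $w_k-sd\in\Pi$ and $q(w_k-sd)\le q(w_k)$. This point has the same $u$-component as $w_k$. It has smaller norm because $\langle w_k,d\rangle>0$, which is a contradiction. □

**Theorem 2.** *Let $\Omega$ be a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most three and $g,h$ are affine. If $L$ is bounded below, then (B) holds. Consequently, $\nu^*$ is a generalized augmented Lagrange multiplier if and only if $L$ is bounded below and locally exact at every point of $X^*$.*

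**Proof.** Let $\theta(\nu^*,r)>-\infty$. Choose $\varepsilon>0$ so that $p$ and $\sigma$ are bounded for $\|u\|_\infty\le\varepsilon$. The set

$$\{(x,u)\mid x\in S(u),\ \|u\|_\infty\le\varepsilon\}$$

is a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most three. Moreover, $f$ is bounded below on this set, since $f(x)\ge\theta(\nu^*,r)+p(u)-r\sigma(u)$.

Apply Lemma 3 to each piece. We obtain $R$ such that, for $\|u\|_\infty\le\varepsilon$, $v(u)$ is the infimum of $f$ over the compact set $S(u)\cap\mathbb B(0,R)$. This proves (B). The last assertion follows from Theorem 1, whose necessity part does not use (B). □

## 4. Existence of Generalized Augmented Lagrange Multipliers

The following estimate is the main step. An optimal solution of $(P_u)$ and a nearby point of $X^*$ may have different active sets. We compare them through an auxiliary point at which both sets are active.

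**Lemma 4.** *Suppose that (H1), (H4) and (3) hold. Let $u_k\to0$, and let $x_k$ be optimal for $(P_{u_k})$ with $x_k\to x_0\in X^*$. Then there are $C>0$ and feasible points $\hat x_k\to x_0$ of $(P)$ such that, for large $k$,*

$$v(u_k)\ge f(\hat x_k)+\bar p(u_k)-C\|u_k\|\big(\operatorname{dist}(\hat x_k,X^*)+\|u_k\|\big).\tag{9}$$

**Proof.** We take $k$ large and omit it from the notation. All $O(\cdot)$ bounds are uniform in $k$.

Let $I:=\{i\mid c_i(x)=b_i(u)\}\subset I(x_0)$. Lemma 1(i), applied to $S_\emptyset(u)=S(u)$, gives numbers $w_i=O(1)$ such that

$$\ell:=f+\sum_{i\in I}w_ic_i\qquad\text{satisfies}\qquad\nabla\ell(x)=0.$$

(a) We apply Lemma 1(ii) three times. Since $x_0\in S_I(0)$, there is

$$\hat x\in S_I(0)\quad\text{with}\quad\|\hat x-x\|=O(\|u\|).$$

Let $\bar x\in X^*$ be nearest to $\hat x$, and put $\delta:=\|\hat x-\bar x\|$ and $J:=I(\bar x)$. Then $\delta\le\|\hat x-x_0\|\to0$, so $J\subset I(x_0)$. Since $x_0\in S_{I\cup J}(0)$ and $c_i(\hat x)=O(\delta)$ for $i\in J$, there is

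$$x^\circ\in S_{I\cup J}(0)\quad\text{with}\quad\|x^\circ-\hat x\|=O(\delta).$$

Finally, $S_I(u)$ contains the point $x$, which is near $x_0$, and $x^\circ\in S_I(0)$. Hence there is

$$\tilde x\in S_I(u)\quad\text{with}\quad d:=\tilde x-x^\circ=O(\|u\|).$$

All these points lie within $O(\delta+\|u\|)$ of $x$. Put $E:=\|u\|(\delta+\|u\|)$.

(b) Since $\nabla\ell(x)=0$, both $\ell(x)-\ell(\hat x)$ and $\ell(\tilde x)-\ell(x^\circ)$ are $O(E)$. For $i\in I$,

$$c_i(x)-c_i(\hat x)=b_i(u)=c_i(\tilde x)-c_i(x^\circ).$$

Subtracting the two differences of $\ell$ therefore gives

$$v(u)-f(\hat x)=f(\tilde x)-f(x^\circ)+O(E)=\langle\nabla f(\bar x),d\rangle+O(E).\tag{10}$$

(c) Define

$$u':=u+G(\tilde x)-G(x^\circ)-\nabla G(\bar x)d.$$

Then $u'=u+O(E)$, and $u'=u$ if $G$ is affine. The functions defining $\Omega$ are affine, so for every $i$,

$$\langle\nabla c_i(\bar x),d\rangle-b_i(u')=c_i(\tilde x)-c_i(x^\circ)-b_i(u).$$

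For $i\in J$ the right-hand side is nonpositive, because $c_i(x^\circ)=0$ and $\tilde x\in S(u)$. Thus $d\in D(\bar x,u')$. By (5), (3) and the second part of (H4),

$$\langle\nabla f(\bar x),d\rangle\ge\bar p(u')\ge\bar p(u)-CE.$$

Together with (10), this proves (9). □

**Theorem 3.** *Suppose that (B) and (H1)–(H4) hold. Then $\nu^*$ is a generalized augmented Lagrange multiplier of $(P)$ if and only if $L$ is bounded below and the first-order condition (3) holds.*

**Proof.** (Necessity). By (1) and (4), $L$ is bounded below. Let $x\in X^*$, $u\in\mathbb R^{m+l}$ and $d\in D(x,u)$. Put

$$x_t:=x+td,\qquad u_t:=tu-\big(G(x_t)-G(x)-t\nabla G(x)d\big).$$

Then $u_t=tu+O(t^2)$, and $u_t=tu$ if $G$ is affine. For small $t>0$,

$$c(x_t)-b(u_t)=c(x)+t\big(\nabla c(x)d-b(u)\big)\le0,$$

so $x_t\in S(u_t)$. By (1), (H3) and (H4),

$$f(x_t)-f(x)\ge p(u_t)-r\sigma(u_t)=p(tu)+o(t).$$

Dividing by $t$ and taking the upper limit gives $\langle\nabla f(x),d\rangle\ge\bar p(u)$. Now (3) follows from (5).

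(Sufficiency). Suppose that $\nu^*$ is not a generalized augmented Lagrange multiplier. Take the sequences of Lemma 2, apply Lemma 4, and put $\delta_k:=\operatorname{dist}(\hat x_k,X^*)$. By (H2), Young's inequality and $\kappa/(\kappa-1)\le2$, for large $k$,

$$v(u_k)-v(0)-\bar p(u_k)\ge\tau\delta_k^\kappa-C\|u_k\|\delta_k-C\|u_k\|^2\ge-C\|u_k\|^{\kappa/(\kappa-1)}.$$

By (H3) and (H4), it follows that

$$v(u_k)-v(0)-p(u_k)\ge-C\sigma(u_k).$$

This contradicts (6) once $r_k\ge C$. □

Condition (3) has a simple geometric meaning for the principal classes of supports.

**Corollary 1.** *Suppose that (B) and (H1)–(H3) hold, that $L$ is bounded below, and that either $p$ is Lipschitz near $0$ or $g,h$ are affine.*

*(i) If $p=\langle\nu^*,\cdot\rangle$, then (1) holds for some $r$ if and only if $\nu^*\in\Lambda(x)$ for all $x\in X^*$.*

*(ii) If $p$ is subadditive, put $M_p:=\{\nu\mid\langle\nu,\cdot\rangle\le\bar p\}$. Then (1) holds for some $r$ if and only if $M_p\subset\Lambda(x)$ for all $x\in X^*$.*

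*(iii) If $p=\min_{\nu\in M}\langle\nu,\cdot\rangle$ with $M$ nonempty, compact and convex, then (1) holds for some $r$ if and only if $M\cap\Lambda(x)\neq\emptyset$ for all $x\in X^*$.*

**Proof.** In each case (H4) holds, so it remains to interpret (3). In (iii), condition (3) says that $M$ cannot be strongly separated from any of the closed convex sets $\Lambda(x)$. This proves (iii), and (i) is a special case.

In (ii), $p\le\bar p$ and $\bar p$ is positively homogeneous. Hence $\bar p(u)=\sup_{t>0}p(tu)/t$, so $\bar p$ is proper and lower semicontinuous. It is also subadditive, and is therefore the support function of $M_p$ [2, Theorem 8.24]. Thus (3) is the stated inclusion. □

**Remark 2.** In the setting of Corollary 1, suppose that $\Lambda(x)=\{\nu\}$ at one solution. A subadditive support then satisfies $p\le\langle\nu,\cdot\rangle$ and $p(u)\ge-p(-u)$, so it is linear. This is the reason for allowing supports that are not subadditive.

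For example, minimize $-x_1x_2$ over $[0,1]\times\mathbb R$ subject to $x_2=0$. Here $\Lambda(x)=\{x_1\}$, so no subadditive support exists when $\sigma(z)=z^2$. The concave support $\min\{z,0\}$, which corresponds to $M=[0,1]$, does satisfy (1).

For analytic data the growth condition is automatic.

**Corollary 2.** *Let $f,g,h$ be real analytic, and suppose that (2) and (H1) hold. There is $\gamma_0\in(1,2]$, depending only on $(P)$, such that the equivalence in Theorem 3 holds for $\sigma=\|\cdot\|^\gamma$, every $\gamma\in(1,\gamma_0]$, and every $p$ satisfying (H4).*

**Proof.** The set $X^*$ is nonempty and compact. Intersect $S(0)$ with a closed ball containing $X^*$ in its interior. On this compact subanalytic set, $f-v(0)$ and $\operatorname{dist}(\cdot,X^*)$ are continuous subanalytic functions with the same zeros. By the Łojasiewicz inequality [19, Theorem 6.4], the first dominates a positive multiple of a power of the second. Thus (H2) holds for some $\kappa\ge2$. Take $\gamma_0:=\kappa/(\kappa-1)$. □

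In degree at most three, the order of growth does not depend on the dimension.

**Lemma 5.** *Let $\kappa\in\{2,3\}$. Let $q$ be a polynomial of degree at most $\kappa$ that is nonnegative on a polytope $\Pi\subset\mathbb R^n$, with $Z:=\{x\in\Pi\mid q(x)=0\}\neq\emptyset$. Then $\operatorname{dist}(x,Z)^\kappa\le Cq(x)$ on $\Pi$ for some $C>0$.*

**Proof.** We use induction on $\dim\Pi$; dimension zero is trivial. By compactness, it suffices to prove the estimate near each point of $Z$. Translate that point to $0$. Rescale so that $\Pi\cap[-1,1]^n=K\cap[-1,1]^n$, where $K$ is the tangent cone of $\Pi$ at $0$.

The set $\{\xi\in K\mid\|\xi\|_\infty=1\}$ is a finite union of polytopes $H\subset\Pi$ with $\dim H<\dim\Pi$. It is enough to fix one such $H$ and consider $x=t\xi$ with $\xi\in H$ and $t>0$ small.

Write $q=q_1+q_2+q_3$, with $q_j$ homogeneous of degree $j$. Then $q_1\ge0$ on $K$, and $q_2\ge0$ on $K_0:=\{\xi\in K\mid q_1(\xi)=0\}$. Hoffman's bound gives $\operatorname{dist}(\xi,K_0)\le Cq_1(\xi)$ on $K$. Since $q_2$ is Lipschitz on bounded sets, there is $A\ge0$ with $q_2+Aq_1\ge0$ on $H$.

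We have the identities

$$q(t\xi)=(t-t^2)\,q_1(\xi)+t^2q(\xi)\qquad(\kappa=2),$$

$$q(t\xi)=\big(t-At^2+(A-1)t^3\big)q_1(\xi)+(t^2-t^3)(q_2+Aq_1)(\xi)+t^3q(\xi)\qquad(\kappa=3).$$

Put $\tilde q:=q_1+q$ if $\kappa=2$, and $\tilde q:=q_1+(q_2+Aq_1)+q$ if $\kappa=3$. Then $\deg\tilde q\le\kappa$, and each summand of $\tilde q$ is nonnegative on $H$. For small $t$, every coefficient in the relevant identity is at least $t^\kappa/2$. Hence, for $\xi\in H$,

$$q(t\xi)\ge\tfrac12t^\kappa\tilde q(\xi),\qquad\text{and}\qquad\tilde q(\xi)=0\ \Longrightarrow\ t\xi\in Z.$$

*Case 1.* $\tilde q$ has no zero in $H$. Then $\min_H\tilde q>0$, so

$$\operatorname{dist}(t\xi,Z)^\kappa\le\|t\xi\|^\kappa\le Cq(t\xi).$$

*Case 2.* The zero set $\tilde Z$ of $\tilde q$ in $H$ is nonempty. The induction hypothesis gives

$$\operatorname{dist}(t\xi,Z)^\kappa\le t^\kappa\operatorname{dist}(\xi,\tilde Z)^\kappa\le Ct^\kappa\tilde q(\xi)\le2Cq(t\xi).\qquad\square$$

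**Theorem 4.** *Let $\Omega$ be a convex polyhedron, let $g,h$ be affine, and let $f$ be a polynomial of degree at most $\kappa\in\{2,3\}$. Let $\sigma$ satisfy (H3), for instance $\sigma=\|\cdot\|^2$ if $\kappa=2$ and $\sigma=\|\cdot\|^{3/2}$ if $\kappa=3$. Let $p$ be subadditive or positively homogeneous or, more generally, satisfy (H4). Then $\nu^*$ is a generalized augmented Lagrange multiplier of $(P)$ if and only if $L$ is bounded below and (3) holds.*

**Proof.** Either side of the equivalence implies that $L$ is bounded below, so (B) holds by Theorem 2. Assumption (H1) holds because the constraints are affine. For $x_0\in X^*$, apply Lemma 5 to $f-v(0)$ on the intersection of $S(0)$ with a cube centered at $x_0$. This gives (H2), and Theorem 3 applies. □

We now turn to sharpness. For $a\in\mathbb R^n$ and $x^*\in X^*$, replacing $f$ by

$$f_a(x):=f(x)+\langle a,x-x^*\rangle h_1(x)$$

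changes neither the objective values on the feasible set nor $\Lambda(x^*)$. The next result therefore shows that, at a unique regular solution, (H2) cannot be replaced by a weaker condition on those values.

**Proposition 1.** *Suppose that (H1) holds, $\Omega=\mathbb R^n$, $l\ge1$ and $X^*=\{x^*\}$. Let the gradients of the $h_j$ and of the active $g_i$ be linearly independent at $x^*$, with $\Lambda(x^*)=\{\nu^*\}$. Take $p=\langle\nu^*,\cdot\rangle$ and $\sigma=\|\cdot\|^{\kappa/(\kappa-1)}$, where $\kappa\ge2$. If the augmented Lagrangian of $f_a$ is locally exact at $x^*$ for every $a$, then (H2) holds.*

**Proof.** Let $x$ be feasible and near $x^*$, and put $\delta:=\|x-x^*\|$. By the inverse function theorem, for small $|t|$ there is $x_t=x+O(|t|)$ such that $h_1(x_t)=t$ and the other constraints active at $x^*$ keep their values at $x$. This holds uniformly in $x$. Thus $x_t\in S(u_t)$, where the only nonzero entry of $u_t$ is $z_1=-t$.

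The gradient of $f+\langle\nu^*,G\rangle$ vanishes at $x^*$, so

$$f(x_t)-p(u_t)\le f(x)+C_1|t|(\delta+|t|).$$

Choose $j$ with $|x_j-x_j^*|\ge\delta/\sqrt n$, and choose the sign of $t$ opposite to that of $x_j-x^*_j$. Local exactness for $a=\sqrt n\,(C_1+1)e_j$, which is one of $n$ fixed vectors, gives

$$f(x)-v(0)\ge|t|\delta-C_2|t|^{\kappa/(\kappa-1)},$$

with $C_2>0$ independent of $x$ and $t$. The choice $|t|=(\delta/(2C_2))^{\kappa-1}$ yields (H2). □

In the following examples, $\phi$ is the inner product.

**Example 1** (the exponents in Theorem 4 are optimal). Let $\kappa\in\{2,3\}$, $\Omega=\mathbb R_+\times\mathbb R$, $f=x_1^\kappa+x_1x_2$ and $h=x_2$. Then $X^*=\{0\}$, $\Lambda(0)=\{0\}$, and

$$v(z)=-(\kappa-1)\big([z]_+/\kappa\big)^{\kappa/(\kappa-1)}.$$

Take $\nu^*=0$ and $\sigma=|z|^\gamma$ with $\gamma>\kappa/(\kappa-1)$. Then $L$ is bounded below and (3) holds, but (1) fails for every $r$.

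**Example 2** (boundedness cannot be dropped in degree four). Let $\Omega=\mathbb R^3$, $h=x_3$ and

$$f=(x_1x_3-2x_2)^2+x_2^4-3x_2^2\ge-\tfrac94 .$$

Then $v(0)=0$, and $X^*$ is the $x_1$-axis. Take $\nu^*=0$ and $\sigma=z^2$. Since

$$f+3x_1^2x_3^2=(x_2-2x_1x_3)^2+x_2^4\ge0,$$

the function $L=f+rx_3^2$ is locally exact at every solution. It is also bounded below, and (H1)–(H4) and (3) hold with $\kappa=2$. However, $v(z)=-9/4$ for all $z\ne0$, so no generalized augmented Lagrange multiplier exists.

**Example 3** (no exponent works in all dimensions in degree four). Let $n\ge3$, $\Omega=[-1,1]^n$, $h=x_n$ and

$$f=\sum_{i=1}^{n-2}(x_{i+1}-x_i^2)^2+x_{n-1}^4+x_1x_n.$$

Then $X^*=\{0\}$ and $\Lambda(0)=\{0\}$. Put $N:=2^n$. For small $t>0$, the point with $x_i=t^{2^{i-1}}$ for $i<n$ and $x_n=-2t^{N-1}$ shows that $v(2t^{N-1})\le-t^N$. Hence $\nu^*=0$ can be a multiplier for $\sigma=|z|^\gamma$ only if $\gamma\le1+1/(2^n-1)$.

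**Example 4** (CRCQ cannot be replaced by the Mangasarian–Fromovitz qualification). Minimize $x_2$ over $\mathbb R^2$ subject to $x_1^2-x_2\le0$ and $-x_1^2-x_2\le0$. The Mangasarian–Fromovitz qualification holds, as do (2) and (H2) with $\kappa=2$. Moreover,

$$v(y)=\max\{y_1,(y_1+y_2)/2\}.$$

Take $\nu^*=(0,1)\in\Lambda(0)$ and $\sigma=\|\cdot\|^2$. Then $L$ is bounded below and (3) holds. For every $r$, however, (1) fails at $y=(0,s)$ when $s>0$ is small.

## 5. Conclusions

Under (B) and (H1)–(H4), the existence of a generalized augmented Lagrange multiplier is equivalent to a lower bound on the augmented Lagrangian together with a first-order condition at the optimal solutions. A subadditive support requires its set of slopes to lie in every KKT multiplier set. A positively homogeneous concave support requires only that its set of slopes meet each of them.

For quadratic and cubic objectives with affine constraints on a polyhedron, the equivalence needs no boundedness, growth or qualification assumption, and the optimal exponents are $2$ and $3/2$.

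Two questions remain. One is to find the condition that replaces (3) at nonisolated solutions when constant rank fails. The other is to extend Theorem 3 to nonpolyhedral cone constraints.
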